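# How Much Mining Does Triplet Loss Need Under Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Le and Odobez gave a sufficient condition for triplet loss to tolerate uniform label noise. It is most generous when negatives are sampled uniformly. We show that this preference reverses when only the noise rate is known. For the unhinged triplet loss and every rank-based miner that favors harder negatives, we find the exact rate tolerated over all class-conditional noise that preserves class sizes. With $K$ classes, uniform sampling breaks down at about $1/(2K)$. The best miner reaches $1/(2+\sqrt{1-1/(K-1)})$, which tends to $1/3$. For the hinged loss too, mining is necessary for a guarantee independent of $K$, and a suitable miner provides one.

## 1. Introduction

Triplet loss pulls an anchor towards a sample with the same label and pushes it from a sample with another label [2]. The latter, the negative, is usually mined among those close to the anchor. Le and Odobez [1] measure the skew of a miner by a factor $\eta\ge1$. They obtain tolerance to uniform noise of rate $p<1-\sqrt{1-1/\eta}-\epsilon(K)$, where $\epsilon(K)$ is small for large $K$. In this bound, mining only does harm.

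Wrong labels, however, often concentrate on a few confusable classes. If two classes exchange labels at rate $p$, false positives pull them together with weight about $2p$. Uniform sampling pushes them apart with weight about $1/K$. Mining strengthens this push, but it also selects the mislabeled members of the anchor's own class. We therefore ask:

*If the pattern of the noise is unknown, how much noise does a given miner tolerate, and which miner tolerates the most?*

For global minimizers of the population risk, and noise that preserves class sizes, we prove the following.

- The unhinged loss has an explicit breakdown rate for every miner that favors harder ranks. The worst noise is uniform inside one block of classes (Proposition 1).
- A miner with skew $\eta\ll K$ tolerates at most about $\eta/(2K)$. The best miner samples uniformly from roughly the nearest $5/4$ classes' worth of negatives, and tolerates about $1/3$ (Proposition 2).
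- Below the same thresholds, any dimension much larger than $\log K$ suffices to separate almost all classes (Proposition 3).
- With the hinge, a suitable miner gives zero clean loss at every rate up to $1-1/\sqrt2$. At a fixed margin, noise of rate $O(\eta/K)$ can merge all classes in pairs (Propositions 4 and 5).

## 2. Related work

In classification, symmetric losses tolerate uniform noise. They also tolerate class-conditional noise when the correct label remains the most likely and the clean risk can be made zero [3]. The closest work to ours is [1], which carries the first statement over to embeddings. Our results show that the second does not carry over without mining.

Later work designs robust contrastive losses [4, 5]. The main tolerance theorem of [5] concerns uniform noise, with negatives drawn independently of the embedding. Levi et al. [6] study how uniform noise makes the unmined triplet loss contract each class to a point. We know of no earlier work that finds the worst noise matrix for a mined loss, or optimizes the miner against it.

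Without noise, the regular simplex is optimal for many contrastive losses, with or without hard negatives [7, 8], while class imbalance can merge classes [9]. Ash et al. [10] argue from upper bounds that the number of negatives should scale with the number of classes. Awasthi et al. [7] show that this trade-off is absent at the optimum in the balanced noiseless model. We find that label noise creates such a trade-off at the optimum.

We borrow several tools. Replacing a class by a random representative is an argument of [7]. Weighting negatives by rank, and viewing this as a worst-case reweighting, appears in [11, 12]. That unsquared distances fuse points exactly is familiar from sum-of-norms clustering [13].

## 3. Preliminary

### 3.1 Deep embedding learning

There are $K\ge5$ equally likely classes, with distributions $\mu_1,\dots,\mu_K$ on disjoint sets. An embedding is any measurable map $f$ into the unit sphere of $\mathbb R^n$. As in [1], $d(x,y)=\|f(x)-f(y)\|_2$.

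Write $D_{ij}=\mathbb E\,d(x,y)$ for independent $x\sim\mu_i$ and $y\sim\mu_j$. We say that $f$ **merges** $i$ and $j$ if $f(x)$ and $f(y)$ have the same law. The energy distance inequality [14], valid for integrable Euclidean random vectors, states that

$$2D_{ij}\ge D_{ii}+D_{jj},\quad\text{with equality if and only if } f \text{ merges } i \text{ and } j.\tag{1}$$

### 3.2 Label noise

A sample of class $i$ receives label $u$ with probability $T_{iu}$. The **rate** of $T$ is $\max_i(1-T_{ii})$. Throughout, $T$ is doubly stochastic, so the observed classes also have equal sizes. For a set $S$ of classes, put $T_{Su}=\sum_{i\in S}T_{iu}$.

To form a triplet, draw $u$ uniformly. Draw the anchor $x$ and the positive $x^+$ independently from $\sum_iT_{iu}\mu_i$. The negative comes from the **pool** $\sum_j(1-T_{ju})\mu_j$ of samples with other labels, which has total mass $K-1$.

### 3.3 Miners and risks

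**Definition 1.** A **miner** is a bounded nonincreasing probability density $w$ on $(0,1)$. It draws $s\sim w$ and returns a negative $x^-$ at the $s$-quantile of distance from the anchor in the pool. Its **skew** is $\eta=\sup w$. Put

$$\varphi(t)=\int_{t/(K-1)}^1w(s)\,ds,\qquad c=1-\varphi(1),$$

with $\varphi(t)=0$ for $t\ge K-1$.

Thus $\varphi(t)$ is the probability of missing the nearest mass $t$ of the pool. It is convex and nonincreasing, $\varphi(0)=1$, and $0<c\le\eta/(K-1)$. Our $\eta$ bounds only oversampling, whereas that of [1] also bounds undersampling. There are three main examples:

- Uniform sampling has $w=1$.
- The hardest of $m$ independent negatives has $w(s)=m(1-s)^{m-1}$ and $\eta=m$.
- The **top-fraction miner** of skew $\eta$ has $w=\eta\mathbf 1_{(0,1/\eta)}$.

The unhinged and hinged risks, scaled by $K$, are

$$U(f)=K\,\mathbb E[d(x,x^+)-d(x,x^-)],\qquad H(f)=K\,\mathbb E[\alpha+d(x,x^+)-d(x,x^-)]_+ .$$

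As observed in [1], the unhinged marginal loss with one negative per positive is a translate of the unhinged triplet loss. Our results on $U$ therefore cover it too.

Let $F_j=F_j(x,r)=\mu_j\{y:d(x,y)\le r\}$. Integrating tail probabilities gives

$$U(f)=\sum_{i,u}T_{iu}\,\mathbb E_{x\sim\mu_i}\int_0^\infty\Big[\sum_jT_{ju}(1-F_j)-\varphi\Big(\sum_j(1-T_{ju})F_j\Big)\Big]dr.\tag{2}$$

**Definition 2.** An embedding **recovers** the classes if $d(x,y)<d(x,z)$ for almost all $x,y$ in one class and $z$ in another. A risk **tolerates** the rate $p$ if, for every $T$ of rate at most $p$, it has a minimizer and all its minimizers recover the classes.

This allows the noise to move the classes, provided retrieval stays perfect. An embedding that merges two classes does not recover them.

## 4. Unhinged triplet loss under label noise

### 4.1 Auxiliary threshold functions

**Definition 3.** For $2\le k\le K$ and $0\le p\le\frac12$, let

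$$q_k(p)=2p-\frac{k}{k-1}p^2,$$

$$\Gamma_k(p)=(1-p)\varphi(p)+p\,\varphi\Big(1-\frac p{k-1}\Big)-\varphi(k-1)-q_k(p).$$

Here $q_k(p)$ is the probability that a positive pair is false under uniform noise on $k$ classes. With $h(t)=t^2+t\varphi(1-t)$, we can also write

$$\Gamma_k(p)=h(1-p)+(k-1)h\Big(\frac p{k-1}\Big)-1-\varphi(k-1).$$

Both $t$ and $\varphi(1-t)$ are nonnegative, nondecreasing and convex on $[0,1]$, so $h$ is strictly convex. Hence each $\Gamma_k$ is strictly decreasing, and $\Gamma_k(0)\ge c>0$. Since $\varphi(t)\le1-ct$ on $[0,1]$,

$$\Gamma_k(p)\le1-\varphi(k-1)-(1+c)q_k(p),\tag{3}$$

with equality if $\varphi$ is affine on $[0,1]$. In particular $\Gamma_2(\frac12)\le0$. Therefore $\min_k\Gamma_k$ has a unique zero $p^*=p^*(w)$ in $(0,\frac12]$.

For $p<p^*$, the cases $k=2$ and $k=K$ of (3) give

$$q_2(p)<\frac c{1+c},\qquad q_K(p)<\frac1{1+c}.\tag{4}$$

Adding these yields $q_2(p)+q_K(p)<1$, which is equivalent to

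$$p<p_K:=\frac1{2+\sqrt{1-1/(K-1)}}.\tag{5}$$

### 4.2 The breakdown rate

**Proposition 1.** *Let $n\ge K$. For every miner, $U$ tolerates the rate $p$ if and only if $p<p^*$.*

*Moreover, suppose that $\Gamma_k(p)<0$ and that $T$ restricts to uniform noise of rate $p$ on a set of $k$ classes. Then, in any dimension, every minimizer merges these $k$ classes.*

*Proof.* For a set $S$ of classes, define

$$G(S)=\sum_uT_{Su}\big[T_{Su}+\varphi(|S|-T_{Su})-1\big],$$

$$G_i=G(\{i\})=\sum_uh(T_{iu})-1,\qquad\Delta(S)=\sum_{i\in S}G_i-G(S).$$

**Step 1: contracting a class.** Draw $z\sim\mu_i$. Let $f_z$ send all of class $i$ to $f(z)$ and agree with $f$ elsewhere. We claim that

$$\mathbb E_zU(f_z)\le U(f)-G_iD_{ii}.\tag{6}$$

For an anchor outside class $i$, the number $F_i$ in (2) becomes a Bernoulli variable with mean $F_i$. The integrand is concave in $F_i$, so its expectation does not increase.

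For an anchor in class $i$, the law of its position is unchanged. At a given position, $F_i$ becomes $1$ and the other $F_j$ stay the same. Put $b=1-T_{iu}$ and $a=\sum_{j\ne i}(1-T_{ju})F_j$. Convexity gives

$$\varphi(a+bF_i)-\varphi(a+b)\le(1-F_i)\big(\varphi(a)-\varphi(a+b)\big)\le(1-F_i)(1-\varphi(b)).$$

The integrand therefore changes by at most $-(1-F_i)[T_{iu}+\varphi(b)-1]$. Since $\mathbb E_{x\sim\mu_i}\int(1-F_i)\,dr=D_{ii}$, summing over $u$ proves (6).

**Step 2: splitting a cluster.** Suppose $f$ sends each class $i$ to a single point $z_i$. Call a maximal set of classes sharing a point a *cluster*. Let $M$ be the distance matrix and $B=\{j:M_{ij}\le r\}$. Then (2) reads

$$U=\sum_{i,u}T_{iu}\int_0^\infty\big[1-T_{Bu}-\varphi(|B|-T_{Bu})\big]dr.$$

This formula makes sense for any nonnegative matrix $M$ with zero diagonal, and it has two properties.

- (a) It is $2K$-Lipschitz in the entrywise maximum norm, because means and quantiles are $1$-Lipschitz.
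- (b) Replace the off-diagonal zeros within a cluster $S$ by a number $\sigma$ smaller than every positive entry in those rows. Then $U$ falls by exactly $\sigma\Delta(S)$. Indeed, $B$ changes only for $i\in S$ and $r<\sigma$, from $S$ to $\{i\}$.

Let $|S|=k\ge2$ and $n\ge K$. The points $z_i$ span at most $K-k+1$ dimensions. The orthogonal complement thus contains a regular simplex of unit vectors $(v_i)_{i\in S}$. For $i\in S$, move $z_i$ to $\sqrt{1-\varepsilon^2}\,z_i+\varepsilon v_i$.

Distances within $S$ become $\sigma=\varepsilon\sqrt{2k/(k-1)}$, and all others change by $O(\varepsilon^2)$. By (a) and (b), $f$ is not a minimizer if $\Delta(S)>0$.

**Step 3: the worst noise.** Let $T$ have rate at most $p<p^*$, and let $|S|=k\ge2$. We show that

$$G_i\ge\Gamma_K(p),\qquad\Delta(S)\ge k\,\Gamma_k(p).\tag{7}$$

For $i\in S$, let $\delta_i=\sum_{u\notin S}T_{iu}$, and put $\delta=\sum_{i\in S}\delta_i$. Let $\lambda$ be the right derivative of $h$ at $\tau=p/(k-1)$. Since $T_{ii}\ge1-p\ge\tau$, we have

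$$\begin{aligned}h(T_{ii})&\ge h(1-p)+\lambda(T_{ii}-1+p),\\ h(T_{iu})&\ge h(\tau)+\lambda(T_{iu}-\tau)&&\text{for }u\in S\setminus\{i\},\\ h(T_{iu})&\ge\varphi(1)T_{iu}&&\text{for }u\notin S.\end{aligned}$$

Summing over $u$ gives

$$G_i\ge\Gamma_k(p)+\varphi(k-1)-(\lambda-\varphi(1))\delta_i.\tag{8}$$

When $S$ contains all classes, this is the first part of (7).

We next bound $\lambda$. The function $g(t)=\varphi(1-t)-\varphi(1)$ is convex, with $g(0)=0$ and $g(1)=c$. So $g(\tau)\le c\tau$ and $g'_+(\tau)\le(c-g(\tau))/(1-\tau)$. Hence

$$\lambda-\varphi(1)=2\tau+g(\tau)+\tau g'_+(\tau)\le2\tau+\frac{(1-2\tau)g(\tau)+c\tau}{1-\tau}\le2(1+c)p.$$

As $K\ge5$, (5) gives $p<0.35$, so $(1-p)(2-\frac54p)>1$. By (4), $(1+c)p(2-\frac54p)<1$. It follows that

$$\lambda-\varphi(1)\le2(1-p).\tag{9}$$

Finally, we bound $G(S)$. For $u\in S$ we have $T_{Su}\ge1-p$, and the numbers $1-T_{Su}$ sum to $\delta$. For $u\notin S$ we have $1-T_{Su}\ge T_{uu}\ge1-p$, and the numbers $T_{Su}$ sum to $\delta$. Therefore

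$$G(S)\le k\varphi(k-1)-\sum_uT_{Su}(1-T_{Su})\le k\varphi(k-1)-2(1-p)\delta.$$

Together with (8) and (9), this proves (7).

Tolerance below $p^*$ now follows. By (6) and (7), any embedding can be made constant on classes without increasing $U$. By compactness and (a), a minimizer exists. By (6), every minimizer is almost everywhere constant on classes, and by Step 2 its $K$ points are distinct.

**Step 4: merging a block.** Suppose $T$ restricts to uniform noise of rate $p\in(0,\frac12]$ on $S$, with $|S|=k$. Then $T$ has no entries between $S$ and its complement. Draw $z\sim\frac1k\sum_{i\in S}\mu_i$, and let $f_z$ send all classes of $S$ to $f(z)$.

Let $D_{\rm in}$ be the average of $D_{ii}$ over $S$, and $D_{\rm out}$ the average of $D_{ij}$ over distinct $i,j\in S$. We claim that

$$\mathbb E_zU(f_z)\le U(f)+k\,\Gamma_k(p)\,(D_{\rm out}-D_{\rm in}).\tag{10}$$

For an anchor outside $S$, the integrand of (2) depends on these classes only through $\sum_{j\in S}F_j$. The mean of this sum is preserved, so concavity applies as in Step 1.

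The anchors in $S$, taken together, keep the law of their position. We may therefore compare integrands at a fixed anchor of class $i\in S$ and label $u\in S$. Put

$$a=\sum_{j\notin S}F_j,\quad b=1-T_{iu},\quad b'=k-1-b,\quad F'=\frac1{b'}\sum_{j\in S\setminus\{i\}}(1-T_{ju})F_j.$$

The positive term falls by $\sum_{j\in S}T_{ju}(1-F_j)$. The negative term rises by

$$\varphi(a+bF_i+b'F')-\varphi(a+b+b')\le(1-F_i)(1-\varphi(b))+(1-F')(\varphi(b)-\varphi(k-1)).$$

To check this inequality, note that its left side is convex in $(F_i,F')$ and its right side is affine. At the four corners of $[0,1]^2$, it holds because $\varphi(t)-\varphi(t+s)$ is nonincreasing in $t$.

Now integrate and sum over $u$ with weights $T_{iu}$. The coefficient of $D_{ii}$ is $-G_i=-\Gamma_k(p)-\varphi(k-1)$. The coefficients of $D_{ij}$ for $j\in S\setminus\{i\}$ are equal by symmetry, and their sum is $G_i-\varphi(k-1)=\Gamma_k(p)$. Summing over $i$ and dropping $-k\varphi(k-1)D_{\rm in}$ proves (10).

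By (1), $D_{\rm out}\ge D_{\rm in}$, with equality only if all of $S$ is merged. So if $\Gamma_k(p)<0$, every minimizer merges $S$.

Finally, choose $k$ with $\Gamma_k(p^*)=0$. Put uniform noise of rate $p^*$ on $S$ and no noise elsewhere, so that $G_i=1$ outside $S$. By (10), (6) and compactness, some minimizer merges $S$. Hence no rate $p\ge p^*$ is tolerated. ∎

The functions $\Gamma_2$ and $\Gamma_K$ describe two different failures. When $\Gamma_2<0$, false positives fuse two confusable classes. When $\Gamma_K<0$, uniform noise merges all classes at once.

### 4.3 $\eta$ and the best sampling strategy

For $1\le\eta\le K-1$, put

$$\beta(\eta)=\frac12\left(1-\sqrt{\frac{K-1-\eta}{K-1+\eta}}\right).$$

Also put $\eta^*=(K-1)\,q_2(p_K)/q_K(p_K)$.

**Proposition 2.** *Every miner has $p^*\le p_K$. For $1\le\eta\le K-1$, the largest $p^*$ among miners of skew at most $\eta$ is*

$$\min\{\beta(\eta),\,p_K\}.$$

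*It is attained by the top-fraction miner of skew $\min\{\eta,\eta^*\}$. In particular, uniform sampling has $p^*=\frac12(1-\sqrt{1-2/K})$. As $K\to\infty$, $p_K\to\frac13$ and $\eta^*/K\to\frac45$.*

*Proof.* The number $\beta(\eta)$ solves $q_2(p)=\eta/(K-1+\eta)$. The upper bounds thus follow from (4), (5) and $c\le\eta/(K-1)$.

A top-fraction miner of skew $\eta'\le K-1$ has $c=\eta'/(K-1)$ and $\varphi(t)=[1-ct]_+$. By the equality case of (3),

$$\Gamma_k=\min\{1,c(k-1)\}-(1+c)q_k.$$

If $c(k-1)\ge1$, then $\Gamma_k\ge\Gamma_K$, because $q_k\le q_K$. Otherwise $\Gamma_k\ge(k-1)\Gamma_2$, because $q_k\le(k-1)q_2$ on $[0,\frac12]$. For this miner, the two conditions (4) are therefore also sufficient for $p<p^*$.

Since $q_2\le q_K\le2q_2$, we have $1\le\eta^*\le K-1$. For $\eta'=\eta^*$, both conditions become equalities at $p_K$, so $\beta(\eta^*)=p_K$. For $\eta'\le\eta^*$, the first condition says $p<\beta(\eta')$ and implies the second. The limits follow from $q_2(\frac13)=\frac49$ and $q_K(\frac13)\to\frac59$. ∎

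For these miners, the second condition in (4) has the form of the bound in [1], with $1+\eta/(K-1)$ in place of $\eta$. The first condition has no counterpart there, and it is the binding one until $\eta$ reaches about $4K/5$.

### 4.4 Embeddings of low dimension

The assumption $n\ge K$ was used only to split clusters, and much less is needed to split most of them.

**Proposition 3.** *Let $n\ge2$, let $T$ have rate at most $p<p^*$, and put $\gamma=\min_k\Gamma_k(p)$. Minimizers of $U$ exist and are almost everywhere constant on classes. In each, the fraction of classes sharing their point with another class is at most $C\gamma^{-1}\sqrt{(\log K)/n}$, where $C$ is an absolute constant.*

The proof is in Section A.1. For the top-fraction miner of skew $\frac45(K-1)$ and any fixed $p<\frac13$, the proof of Proposition 2 bounds $\gamma$ away from zero independently of $K$.

## 5. Hinged triplet loss under label noise

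### 5.1 Comparison with a fixed order

**Definition 4.** Divide the classes into ordered groups, which may depend on the label and on the classes of the anchor and positive. Give the groups consecutive intervals of $(0,1)$, with lengths proportional to their masses in the pool. Draw $s\sim w$. A **substitute negative** is a draw from the pool, conditioned on the group whose interval contains $s$.

Using a substitute in place of $x^-$ cannot increase $H$. To see this, take a ball around the anchor that holds a fraction $t$ of the pool. The substitute lands in it with probability $\int wa$, for some function $0\le a\le1$ with $\int a=t$. Since $w$ is nonincreasing, this is at most $\int_0^tw$, the corresponding probability for $x^-$. The substitute is thus stochastically farther from the anchor.

### 5.2 Mining is sufficient

For independent $x\sim\mu_i$, $y\sim\mu_j$, $z\sim\mu_k$, write $\Lambda_{ijk}=\mathbb E[\alpha+d(x,y)-d(x,z)]_+$. For $j\ne i$, $\Lambda_{iij}$ is the clean loss of class $i$ against class $j$.

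**Proposition 4.** *Let $n\ge K$ and $0<\alpha\le\sqrt2$, and let the miner satisfy $\varphi(1)=0$. Then $H$ tolerates $p$ if and only if $p<p^*$. For noise of rate at most $p<p^*$, every embedding satisfies*

$$\Gamma_K(p)\sum_i\max_{j\ne i}\Lambda_{iij}\le H(f)-\min H.\tag{11}$$

*In particular, every noisy minimizer has zero clean loss.*

*Proof.* Let $p<p^*$ and fix the anchor's class $i$. Put $\pi_u=\varphi(1-T_{iu})$ and

$$A=\sum_uT_{iu}^2\pi_u,\qquad B_j=\sum_uT_{iu}T_{ju}(1-\pi_u)\quad(j\ne i),\qquad B=\sum_{j\ne i}B_j.$$

Expanding gives $A-B=G_i$, and $G_i\ge\Gamma_K(p)>0$ by (7). Let $j^*$ maximize $\Lambda_{iij}$ over $j\ne i$.

Use a substitute whose order puts class $i$ first and a class $J$ second. If the positive has class $j\ne i$, take $J=j$. Otherwise draw $J=j$ with probability $(B_j+G_i\mathbf 1_{j=j^*})/A$.

The two classes have pool mass $2-T_{iu}-T_{Ju}\ge1$. As $\varphi(1)=0$, the substitute has class $i$ with probability $1-\pi_u$, and class $J$ otherwise. The classes of the resulting triplet are therefore:

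- $(i,j,i)$ with probability $B_j$;
- $(i,i,j)$ with probability $B_j+G_i\mathbf 1_{j=j^*}$;
- of the form $(i,j,j)$, possibly with $j=i$, with total probability $1-A-B$.

Dropping the hinge shows that $\Lambda_{ijj}\ge\alpha$ and $\Lambda_{iji}+\Lambda_{iij}\ge2\alpha$. Hence

$$H(f)\ge\sum_i\Big[\alpha(1-G_i)+G_i\max_{j\ne i}\Lambda_{iij}\Big].$$

Now place the classes at the vertices of a regular simplex of side $\alpha$ on the sphere. An anchor of class $i$ has loss $0$ with probability $A$, loss $2\alpha$ with probability $B$, and loss $\alpha$ otherwise. So $\min H=\sum_i\alpha(1-G_i)$, which proves (11) and tolerance.

Conversely, when $\varphi(1)=0$, convexity of $h$ and $h(0)=0$ make $\Gamma_k$ nonincreasing in $k$. Thus $\Gamma_K(p^*)=0$. Under uniform noise of rate $p^*$, apply (10) with $k=K$. The map $f_z$ is constant and has $U(f_z)=0$, so $U(f)\ge0$ for every $f$. Then $H\ge K\alpha+U\ge K\alpha$, and a constant map is a minimizer. ∎

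The top-fraction miner of skew $K-1$ has $\varphi(1)=0$ and $\Gamma_K=1-2q_K$. It therefore tolerates every rate up to $1-1/\sqrt2\approx0.293$, whatever the number of classes.

### 5.3 Mining is necessary

The hinge can switch off a false positive by keeping the negatives a margin farther away. One might hope that this makes mining unnecessary. It does not, because the sphere has room for only about $2/\alpha$ such margins.

**Proposition 5.** *For each $\alpha\in(0,1]$ there are constants $c_\alpha,C_\alpha>0$ with the following property. Let $K$ be a power of two, let $n\ge K$, and let the miner have $c\le c_\alpha$. Then there is a noise matrix of rate at most*

$$C_\alpha c\le\frac{C_\alpha\,\eta}{K-1}$$

*for which $H$ has minimizers, and every minimizer merges the classes in $K/2$ pairs.*

The proof, in Section A.2, uses nested blocks of confusable classes to exhaust this room.

## 6. Discussion

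**Scaling the miner with the number of classes.** By (4), the unhinged loss needs $\eta>2p(1-p)(K-1)$ to tolerate the rate $p$. With $K=100$ and uniform sampling, exchanging $0.51\%$ of the labels within pairs of classes merges every pair. With $K=10^4$ and the hardest of $55$ negatives, $0.3\%$ is enough.

**Averaging over the nearest negatives.** For the hardest of $m$ negatives and large $K$, numerical evaluation of Definition 3 gives a peak of about $0.25$, near $m=1.75K$. Spreading the weight evenly over the nearest negatives raises this to $1/3$.

**Scope.** The results concern population minimizers over unrestricted embeddings, with unsquared distances and doubly stochastic noise. Semi-hard miners, whose choice depends on the positive, fall outside Definition 1. For the hinged loss, we have found the exact rate only when $\varphi(1)=0$, and the constants in Proposition 5 deteriorate quickly as $\alpha$ decreases.

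## 7. Conclusion

When the pattern of label noise is unknown, triplet loss needs a skew proportional to the number of classes to tolerate a constant noise rate. For the unhinged loss, we have found the exact rate for every miner that favors harder ranks, and the best possible rate tends to one third. Whether a miner that skips the very hardest negatives can exceed one third remains open.

## A. Supplementary Material

### A.1 Proof of Proposition 3

Steps 1 and 3 of Proposition 1 hold in any dimension. Thus minimizers exist and send the classes to points $z_i$. Suppose that $\nu$ classes lie in clusters of size at least two.

Draw independent standard Gaussian vectors $g_i$ in the tangent spaces $z_i^\perp$. Move $z_i$ to $(z_i+\varepsilon g_i)/\|z_i+\varepsilon g_i\|$. Up to $O(\varepsilon^2)$:

- a distance within a cluster becomes $\varepsilon\|g_i-g_j\|$;
- any other distance changes by $\varepsilon$ times a centered Gaussian variable of variance at most $2$.

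By Gaussian concentration and a union bound, we can fix the $g_i$ so that each of these norms is within $C'\sqrt{\log K}$ of $\sqrt{2(n-1)}$, and each of these variables is at most $C'\sqrt{\log K}$ in absolute value. Here $C'$ is an absolute constant.

Apply (b) to all clusters with $\sigma=\varepsilon\sqrt{2(n-1)}$, and then use (a) and (7). The risk changes by at most

$$-\varepsilon\sqrt{2(n-1)}\,\gamma\nu+2KC'\varepsilon\sqrt{\log K}+O(\varepsilon^2).$$

At a minimizer this must be nonnegative. Letting $\varepsilon\to0$ gives the bound on $\nu/K$. ∎

### A.2 Proof of Proposition 5

Put

$$L=\lceil2/\alpha\rceil+1,\qquad v_\ell=(64L)^{\ell-L}\quad(2\le\ell\le L),\qquad\rho=\frac{32c}{v_2}.$$

Take $c_\alpha=v_2^2/(1024L)$ and $C_\alpha=32L/v_2$. Then $L\rho\le v_2/32$ and $c\le v_2/8$.

**The noise.** The function $W=1-\varphi$ is concave, with $W(0)=0$ and $W(1)=c$. Set $b_0=1$, $b_1=2$ and $b_L=K$. For $2\le\ell<L$, let $b_\ell$ be the least power of two with $W(b_\ell)\ge v_\ell$. Since $W(2t)\le2W(t)$,

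$$v_\ell\le W(b_\ell)\le2v_\ell,\qquad W(b_{\ell-1})\le v_\ell/4\qquad(2\le\ell\le L).$$

In particular, the $b_\ell$ strictly increase.

For each $\ell$, cut the classes into consecutive blocks of size $b_\ell$. The *level* of a pair of classes is the least $\ell$ at which they share a block.

For each $\ell=1,\dots,L-1$, with probability $\rho$, the noise redraws the label uniformly from its block of size $b_\ell$. With the remaining probability $1-(L-1)\rho$, it keeps the label. This matrix is symmetric and doubly stochastic, with rate at most $L\rho=C_\alpha c$.

Let $P$ be the level of the anchor and positive. Then

$$\Pr(P\ge1)\le2L\rho,\qquad\Pr(P=\ell)\ge(1-L\rho)\frac\rho2\ge\frac\rho4\quad(1\le\ell<L).$$

Use a substitute negative whose groups are the levels relative to the anchor, in increasing order, and let $N$ be its level. Condition on the anchor, label and positive. The anchor's block of size $b_\ell$ has pool mass between $b_\ell-1$ and $b_\ell$, so $\Pr(N\le\ell)\in[W(b_\ell)-c,\,W(b_\ell)]$. Under this conditioning, therefore,

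$$\Pr(N=1)\le2c,\qquad v_\ell/2\le\Pr(N=\ell)\le2v_\ell\quad(\ell\ge2).$$

**A relaxation.** Let $\theta_\ell$ be the fraction of ordered pairs of classes with level $\ell$. Define

$$\mathcal E=\Big\{e\in[0,2]^{L+1}:e_0=0,\ \sum_\ell\theta_\ell e_\ell^2\le2\Big\},\qquad\Psi(e)=\mathbb E[\alpha+e_P-e_N]_+.$$

For an embedding $f$, let $\bar D_\ell$ be the average of $D_{ij}$ over pairs of level $\ell$, and put $e_\ell(f)=\bar D_\ell-\bar D_0$. These numbers are nonnegative by (1). Two independent copies of a random unit vector have mean squared distance at most $2$, so $e(f)\in\mathcal E$.

The sampling is invariant under permutations of the classes that preserve the nested blocks. These act transitively on the ordered pairs of each level. Given $(P,N)$, the two distances of the triplet thus have means $\bar D_P$ and $\bar D_N$. Section 5.1 and Jensen's inequality give

$$H(f)\ge K\,\Psi(e(f)).\tag{12}$$

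**Its minimizers.** Let $e$ minimize $\Psi$ on the compact set $\mathcal E$. Each perturbation below uses a sufficiently small $\varepsilon>0$.

*First, $e_\ell\ge\alpha$ for $\ell\ge2$.* Otherwise, raise $e_\ell$ by $\varepsilon$ and lower every coordinate exceeding $\alpha$ by $3\varepsilon$. This stays in $\mathcal E$. Indeed, if the quadratic constraint is tight, then $\alpha\le1$ gives $\sum_{e_k>\alpha}\theta_ke_k\ge\frac12$, so the constrained sum has derivative at most $2-3<0$.

On $\{P=0\}$, the loss falls by $\varepsilon$ if $N=\ell$ and is otherwise unchanged. On $\{P\ge1\}$, it rises by at most $4\varepsilon$. The total change is at most $\varepsilon[8L\rho-(1-2L\rho)v_2/2]<0$, a contradiction.

*Second, if $2\le\ell<L$ and $e_\ell>\alpha$, then $e_{\ell+1}\ge e_\ell+\alpha$.* Otherwise, lower $e_\ell$ by $\varepsilon$. The loss falls by $\varepsilon$ on $\{P=\ell,N=\ell+1\}$, which has probability at least $\rho v_{\ell+1}/8=8L\rho v_\ell$. It rises by at most $\varepsilon$, and only on $\{P\ge1,N=\ell\}$, which has probability at most $4L\rho v_\ell$. This is again a contradiction.

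It follows that $e_2\le\dots\le e_L$. It also follows that $e_2=\alpha$, since $e_2>\alpha$ would force $e_L>(L-1)\alpha\ge2$.

*Third, $e_1=0$.* Otherwise, lower $e_1$ by $\varepsilon$. The loss falls by $\varepsilon$ on $\{P=1,N=2\}$, which has probability at least $\rho v_2/8=4c$. It rises by at most $\varepsilon$, and only on $\{N=1\}$, which has probability at most $2c$.

**Realization.** The minimizer $e$ is now known to be nondecreasing. Let $J_\ell$ be the indicator matrix of pairs of level at most $\ell$, which is positive semidefinite. The matrix with entry $1-e_\ell^2/2$ at each pair of level $\ell$ equals

$$\Big(1-\frac{e_L^2}2\Big)J_L+\sum_{\ell<L}\frac{e_{\ell+1}^2-e_\ell^2}2\,J_\ell.$$

The all-ones vector is an eigenvector, with eigenvalue $K(1-\frac12\sum_\ell\theta_\ell e_\ell^2)\ge0$. On its orthogonal complement, $J_L$ vanishes and the other terms are positive semidefinite. The matrix is therefore the Gram matrix of $K$ unit vectors in $\mathbb R^K$.

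For this embedding, ordering by level also orders by distance, so $H=K\Psi(e)$. By (12), $\min H=K\min_{\mathcal E}\Psi$, and every minimizer $f$ of $H$ has $e(f)$ minimizing $\Psi$. Hence $e_1(f)=0$. By (1), $f$ merges every pair of level one. ∎

## References

[1] N. Le and J.-M. Odobez. Theoretical guarantees of deep embedding losses under label noise. arXiv:1812.02676, 2018.

[2] F. Schroff, D. Kalenichenko and J. Philbin. FaceNet: A unified embedding for face recognition and clustering. CVPR, 2015.

[3] A. Ghosh, H. Kumar and P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

[4] C.-Y. Chuang et al. Robust contrastive learning against noisy views. arXiv:2201.04309, 2022.

[5] J. Cui, Y.-G. Zhang, H. Liu and Y. Wang. An inclusive theoretical framework of robust supervised contrastive loss against label noise. arXiv:2501.01130, 2025.

[6] E. Levi, T. Xiao, X. Wang and T. Darrell. Rethinking preventing class-collapsing in metric learning with margin-based losses. arXiv:2006.05162, 2020.

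[7] P. Awasthi, N. Dikkala and P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.

[8] R. Jiang, T. Nguyen, S. Aeron and P. Ishwar. Hard-negative sampling for contrastive learning: Optimal representation geometry and neural- vs dimensional-collapse. arXiv:2311.05139, 2023.

[9] T. Nguyen, S. Aeron, D. R. Brown III and P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.

[10] J. T. Ash, S. Goel, A. Krishnamurthy and D. Misra. Investigating the role of negatives in contrastive representation learning. AISTATS, 2022.

[11] N. Usunier, D. Buffoni and P. Gallinari. Ranking with ordered weighted pairwise classification. ICML, 2009.

[12] W. Shi et al. On the theories behind hard negative sampling for recommendation. arXiv:2302.03472, 2023.

[13] T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. ICML, 2011.

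[14] G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. Journal of Statistical Planning and Inference, 143:1249–1272, 2013.
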